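# Three Blocks Match Any Depth: Efficient Universality of Autoregressive Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu et al. (2025) state that three affine autoregressive blocks with alternating orderings can approximate any continuous density. Their statement gives no bound on the size of the networks. We prove a likelihood guarantee with such a bound, in every dimension $D\ge3$. Take an affine flow with any number of blocks, any orderings and any number of auxiliary noise coordinates. This class includes Gaussian variational autoencoders and diffusion models. If its networks have total size $S$, then an unpadded three-block flow of size $4S+\mathrm{poly}$ attains its log-likelihood, or its evidence lower bound, up to $\varepsilon$. The additive term is polynomial in the dimension, the number of blocks, the logarithm of the Lipschitz constants and $\log(1/\varepsilon)$. The proof shows that three blocks can run an arbitrary lossless compressor. The block next to the data does not depend on the compressor. We also prove that the dependence on the target cannot be confined to the block next to the prior.

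## 1 Introduction

STARFlow (Gu et al., 2025) generates images with a small number of affine autoregressive blocks. The design is motivated by their Proposition 1: with alternating orderings, $T\ge3$ blocks are universal approximators for continuous densities. The argument sketched there writes each conditional as an infinite Gaussian mixture.

Universality alone does not justify using few blocks. It leaves open the possibility that a density with a small 100-block flow, or a small diffusion model, needs exponentially large networks when only three blocks are allowed. Approximation rates over smoothness classes cannot settle this question, because they are themselves exponential in the dimension.

We show that this possibility does not occur. Up to an additive error $\varepsilon$ in log-likelihood, three blocks do whatever deeper flows, padded flows and Gaussian latent-variable models do. The cost is four copies of the original networks and a polynomial amount of arithmetic. The comparison is made model by model, and the data need not have a smooth density, or any density. The universality statement of Gu et al. follows for $D\ge3$.

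The main step is a three-block construction that turns a code length into a log-density. Arithmetic coding and bits-back coding then convert the other models into codes.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm, $\varphi$ is the standard Gaussian density in the relevant dimension, and $0<\varepsilon<1/2$. Each occurrence of $\mathrm{poly}$ or $O(\cdot)$ has absolute constants. As in Gu et al., we omit channels, so every token is a scalar.

### 2.1 Autoregressive Flows and Their Size

A *block* in the forward ordering maps $x\in\mathbb R^D$ to
$$z_d=\frac{x_d-\mu_d(x_{<d})}{\sigma_d(x_{<d})},\qquad d=1,\dots,D .$$
Other orderings are defined in the same way. A *three-block flow* applies a forward, a backward and a forward block to the data. Its density is $q(x)=\varphi(z)/\prod\sigma$, where $z$ is the output and the product runs over all $3D$ scales.

A *network* is a directed acyclic graph of affine and ReLU units. Its *size* is the number of nodes plus edges. The conditioners $\mu_d,\log\sigma_d$ of a block are the outputs of one *causal* network, meaning that an input has a path to the outputs for $d$ only if it precedes $d$. The size of a flow is the total size of its networks.

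A coordinatewise increasing affine change of the data can be absorbed into the first block at cost $O(D)$. We use this without further comment.

### 2.2 Padded Flows

Let $m\ge0$ and $N=D+m$. A *padded flow* is a composition $F$ of $T$ maps of $\mathbb R^N$, each of which is a block in an arbitrary ordering or the inverse of such a block. Its evidence lower bound is
$$\mathcal L(x)=\mathbb E_{\xi\sim\mathcal N(0,I_m)}\,\ell(x,\xi),\qquad 
\ell(x,\xi)=\log\varphi(F(x,\xi))+\log J_F(x,\xi)-\log\varphi(\xi),$$
where $J_F$ is the Jacobian determinant. When $m=0$, $\mathcal L$ is the exact log-likelihood.

For $\Lambda\ge1$, we call $F$ *$\Lambda$-regular* if $|\log\sigma_d|\le\Lambda$, $|\mu_d(0)|\le e^\Lambda$, and all $\mu_d$ and $\log\sigma_d$ are $e^\Lambda$-Lipschitz. Our bounds are polynomial in $\Lambda$, so exponentially large Lipschitz constants are allowed.

## 3 Efficient Universality

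We state the main result in §3.1 and its two ingredients in §3.2 and §3.3. In §3.4 we ask which blocks must depend on the target, and §3.5 gives consequences. Complete proofs are in Appendix A.

### 3.1 How Large Must Three Blocks Be?

> **Proposition 1 (main result).** Let $D\ge3$, and let $F$ be a $\Lambda$-regular padded flow on $\mathbb R^{D+m}$ with $T$ blocks and size $S$. Let $P$ be any probability measure on $\mathbb R^D$ with $\mathbb E_P\exp(e^{-\Lambda}\|x\|)\le2$. There is a three-block flow on $\mathbb R^D$ of size at most
> $$4S+\mathrm{poly}\big(D+m,\;T,\;\Lambda,\;\log(1/\varepsilon)\big)$$
> whose density $q$ satisfies
> $$\mathbb E_P\log q(x)\;\ge\;\mathbb E_P\,\mathcal L(x)-\varepsilon .$$

*Sketch of Proof.* Replace each scalar affine update of $F$ by a uniformly dithered update on a fine lattice. Running the updates forward gives an inference model, and running them backward gives a generative model. The ratio of the two window sizes reproduces the Jacobian. Proposition 3 converts this pair of models into a three-block flow. See §A.4. □

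### 3.2 Three Blocks Can Run Any Code

For $n\in\{0,\dots,2^b-1\}^D$, let $Q_n=n+[0,1)^D$. An *interval code of precision $\kappa$* consists of:

- disjoint nonempty half-open intervals $I_n\subset[0,1)$ with endpoints in $2^{-\kappa}\mathbb Z$;
- an encoder network that maps the bits of $n$ to the bits of the endpoints of $I_n$;
- a decoder network that maps the first $\kappa$ bits of any $v\in I_n$ to the bits of $n$.

A prefix code is the special case in which a codeword of length $k$ is a dyadic interval of length $2^{-k}$.

> **Proposition 2.** Let $D\ge3$, and suppose the encoder and decoder have total size $S$. There is a three-block flow of size at most $S+B$, where $B=\mathrm{poly}(D,b,\kappa,\log(1/\varepsilon))$, such that
> $$\int_{Q_n}\log q\;\ge\;\log|I_n|-\varepsilon\qquad\text{for every }n,$$
> $$-2^B(1+\|x\|)^2\le\log q(x)\le B\qquad\text{for every }x\in\mathbb R^D. \tag{1}$$
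> Its first block depends only on $D,b,\kappa,\varepsilon$.

*Sketch of Proof.* The first block extracts a discrete Gaussian vector from the fractional part of $x_1$ and adds it to the other coordinates. It does so in a way that lets the second block recover both this vector and $n$. The second block runs the encoder and moves the remaining fractional part of $x_1$ into $I_n$. The third block decodes $n$ and subtracts it, which leaves nearly Gaussian coordinates. See §A.2. □

### 3.3 Adding Latent Variables

A *sequential model of precision $\kappa$* is a law on bit strings, possibly conditioned on a context. Each bit has a conditional probability, given the context and the earlier bits, whose numerator and denominator are integers below $2^\kappa$. A causal network outputs the bits of these integers.

Let $f(n,u)$ be a sequential model for $n$ and a latent string $u$, with the bits in any fixed order. Let $r(u\mid n)$ be a sequential model for $u$ with context $n$. Assume that $f(n,u)>0$ whenever $r(u\mid n)>0$.

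> **Proposition 3.** Let $D\ge3$. Suppose $(n,u)$ has $M$ bits and the two models have total size $S$. There is a three-block flow of size at most $2S+B$, where $B=\mathrm{poly}(M,\kappa,\log(1/\varepsilon))$, that satisfies (1) and
> $$\int_{Q_n}\log q\;\ge\;\sum_u r(u\mid n)\log\frac{f(n,u)}{r(u\mid n)}-\varepsilon\qquad\text{for every }n .$$

*Sketch of Proof.* The position of $x$ inside $Q_n$ supplies the random bits used to sample $u$. Bits-back coding then gives an interval code on a finer grid, and Proposition 2 applies. See §A.3. □

### 3.4 Can the Deep Block Do All the Work?

STARFlow gives the class label only to the block next to the prior. In Proposition 2, two blocks depend on the target. The next result shows that the former arrangement is not universal, even for two classes.

> **Proposition 4.** Let $p_0\ne p_1$ be densities on $\mathbb R^D$ with $p_0\le\lambda p_1$ and $p_1\le\lambda p_0$ for some finite $\lambda$. There is $c>0$ with the following property. If two flows $q_0,q_1$, of any depth and size, differ only in the block next to the Gaussian prior, then $\max_i\mathrm{TV}(p_i,q_i)\ge c$.

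The proof is in §A.5. The constant depends on $D$ and on the pair, so this does not conflict with good empirical performance in high dimension.

### 3.5 Applications

Let $D\ge3$ in all of the following.

**Depth collapse.** Let $p$ be the density of a $\Lambda$-regular $T$-block flow of size $S$, with $m=0$. Then some three-block flow of size $4S+\mathrm{poly}(D,T,\Lambda,\log(1/\varepsilon))$ satisfies $\mathrm{KL}(p\|q)\le\varepsilon$.

Indeed, each scalar update or its inverse multiplies $1+\|x\|$ by at most $e^{O(\Lambda)}$. Hence $p$ meets the tail condition of Proposition 1 with $\Lambda$ replaced by $O(TD\Lambda)$, and $\mathcal L=\log p$.

**Variational autoencoders and diffusion models.** Suppose a generative model $f(x,h)$ and an inference model $r(h\mid x)$ both factor into scalar Gaussian conditionals, with $\Lambda$-regular conditioners of total size $S$. Sampling $h$ from $(x,\xi)$ is an inverse block. Standardizing $(x,h)$ under $f$ is a block. Their composition is a padded flow with $\ell=\log(f/r)$.

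Let $p$ be a data density with finite entropy that meets the tail condition. Proposition 1 gives
$$\mathrm{KL}(p\|q)\le\mathrm{KL}\big(p(x)\,r(h\mid x)\,\big\|\,f(x,h)\big)+\varepsilon .$$
For a diffusion model with $L$ steps, the right-hand divergence is that between the forward and reverse path laws. The three-block flow has size $O(L)$ times that of the denoiser, plus $\mathrm{poly}(D,L,\Lambda,\log(1/\varepsilon))$.

**Discrete autoregressive models.** Take $u$ empty in Proposition 3. A sequential model of size $S$, uniformly dequantized, is then matched to KL error $\varepsilon$ by three blocks of size $2S+\mathrm{poly}(D,b,\kappa,\log(1/\varepsilon))$.

**Plain universality.** Every density is $L^1$-close to a histogram with positive dyadic masses on a cubic grid. Lookup tables give an interval code with these masses as lengths. Proposition 2 and Pinsker's inequality show that three-block flows are $L^1$-dense. Appending identity blocks covers all $T\ge3$, which recovers the statement of Gu et al. for $D\ge3$.

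Finitely many targets can use the same grid and precision, and hence the same first block. So conditioning two blocks suffices for any finite set of classes.

## 4 Related Work

**Universality of affine flows.** Teshima et al. (2020) prove weak universality of coupling flows. Koehler et al. (2021) prove that three affine couplings are universal in Wasserstein distance, and they raise the question of KL approximation. Their construction is the closest to ours, and we take from it the idea of storing several quantities at different scales of one coordinate. It has constant Jacobian, which rules out KL universality (Draxler et al., 2024). The depth lower bound of Koehler et al. limits the number of parameters per layer, so it is consistent with Proposition 1.

Lee et al. (2021) treat log-concave targets with padding. Draxler et al. (2024) use well-conditioned blocks, unbounded depth and a surrogate convergence criterion.

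**Continuous-time flows.** Recent total variation results include those of Geshkovski and Ruiz-Balet (2026), Iske and Schönlieb (2026), and Álvarez-López et al. (2026). They concern flows of differential equations. We know of no earlier likelihood guarantee at a fixed number of affine blocks whose size is polynomial in that of a deeper or latent-variable model.

**Compression.** Arithmetic coding (Witten et al., 1987) and bits-back coding (Hinton and van Camp, 1993; Townsend et al., 2019) turn models into codes. Ho et al. (2019) do this for flows by adding small local noise, and our dithered updates are a variant of their method. The view of variational autoencoders as padded flows appears in Huang et al. (2020). Our contribution is the opposite direction, from an arbitrary code to three blocks, together with the resulting size bounds.

## 5 Conclusion and Limitation

For $D\ge3$, extra blocks and auxiliary variables give affine flows at most a polynomial advantage in size, at any prescribed likelihood accuracy. Three blocks suffice, and only two of them need to contain the model.

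The result concerns representation and says nothing about training. Our conditioners are deep causal ReLU networks rather than Transformers. They use exponentially large weights and polynomially many bits of precision, so the flows are badly conditioned. We have not optimized the degree of the polynomial. We make no universality claim for $D=2$. For $D=1$, every affine flow is Gaussian.

# Appendix

## A Derivations

### A.1 Three Standard Tools

**Arithmetic.** A polynomial-time algorithm has polynomial-size Boolean circuits (Arora and Barak, 2009, Chapter 6). On bits, $\neg a=1-a$ and $a\wedge a'=\mathrm{ReLU}(a+a'-1)$. So such an algorithm is computed exactly, on Boolean inputs, by a polynomial-size network. The map from bits to the number they represent is linear.

**Reading digits.** Let $y\in[0,2^k)$ be at distance at least $\gamma$ from $\mathbb Z$. For $j=k-1,\dots,0$, compute
$$a_j=\min\{1,\mathrm{ReLU}((y-2^j)/\gamma)\}$$
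and replace $y$ by $y-2^ja_j$. The $a_j$ are the bits of the integer part of the original $y$. This network has size $O(k)$ for every $\gamma$. After an affine rescaling, it reads a bounded real number on any dyadic grid, provided the number stays away from the grid points.

**Lattice Gaussians.** Let $H\ge3$ be an integer and $W\ge4^H$ a power of two. There is a law $\pi_{H,W}$ on $\{-HW,\dots,HW-1\}$ such that
$$\pi_{H,W}(j)=\big(1+O(2^{-H})\big)\,W^{-1}\varphi\big((j+t)/W\big)\qquad(0\le t\le1), \tag{2}$$
and whose distribution function is dyadic and computable in time $\mathrm{poly}(H,\log W)$.

To construct it, take the distribution function of the Gaussian conditioned on $[-H,H]$. Evaluate it at the points $j/W$ to within $2^{-H^2-H}/W$ by Taylor series, keep the end values $0$ and $1$, and take differences. Each cell has mass at least $2^{-H^2}/W$, so rounding causes relative error $O(2^{-H})$. The omitted tails have mass $O(2^{-H})$. On each cell, $\log\varphi$ varies by at most $H/W\le2^{-H}$. This proves (2).

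### A.2 Proof of Proposition 2

**Step 1: Gaussian digits.** Let $H=\lceil\log_2(D/\varepsilon)\rceil+C_0$ for a large absolute integer $C_0$. Put $W=4^H$ and $\pi=\pi_{H,W}$.

Subdivide $[0,1)$ successively, $D$ times, in the proportions given by $\pi$. This yields half-open intervals $J_g$, indexed by $g\in\{-HW,\dots,HW-1\}^D$, with
$$|J_g|=\prod_d\pi(g_d).$$
Their endpoints lie in $2^{-\kappa'}\mathbb Z$ for some $\kappa'=\mathrm{poly}(D,H)$. The endpoints are computable from $g$ in polynomial time. By binary search, so is $g$ from the first $\kappa'$ bits of any point of $J_g$.

For $x=n+\theta\in Q_n$, define $g$ by $\theta_1\in J_g$. Fix an integer $V=2(2^b+HW)+1$, and put
$$E=n_1V+\sum_{d<D}g_dV^{d+1}.$$
An expansion $\sum_i a_iV^i$ with integers $|a_i|<V/2$ is unique, and its digits are computable in polynomial time.

**Step 2: The three blocks.** We first describe ideal conditioners on the union of the cells.

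*Block 1, forward.* Set
$$w_1=x_1,\qquad w_2=x_2+g_2+Vg_D,\qquad w_d=x_d+g_d\ \ (2<d<D),\qquad w_D=x_D+g_D+E .$$
All shifts are functions of $x_1$.

*Block 2, backward.* The digits of $\lfloor w_D\rfloor$ are $n_D+g_D,\ n_1,\ g_1,\dots,g_{D-1}$. We may therefore set
$$y_d=w_d\ \ (d>2),\qquad y_2=w_2-V(n_D+g_D)=x_2+g_2-Vn_D .$$
This is where $D\ge3$ is used.

The digits of $\lfloor w_2\rfloor$ are $n_2+g_2$ and $g_D$. For $2<d<D$ we have $\lfloor w_d\rfloor=n_d+g_d$. Hence $w_{>1}$ determines all of $n$ and $g$. Run the encoder on $n$, and set $y_1=(w_1-\mu)/\sigma$ with
$$\sigma=|J_g|/|I_n|,\qquad \mu=n_1+\inf J_g-\sigma\,(g_1+\inf I_n). \tag{3}$$
Then $y_1=g_1+v$, where $v$ is the image of $\theta_1$ under the increasing affine bijection $J_g\to I_n$.

*Block 3, forward.* From $y_1$ we obtain $g_1$ and, by running the decoder on $v$, all of $n$. Set
$$z_1=\frac{y_1}{W},\qquad z_2=\frac{y_2-n_2+Vn_D}{W},\qquad z_d=\frac{y_d-n_d}{W}\ \ (2<d<D).$$
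Once $n$ is known, the integer parts of $y_2,\dots,y_{D-1}$ determine $g_2,\dots,g_{D-1}$. So $E$ is a function of $y_{<D}$, and we may set
$$z_D=\frac{y_D-n_D-E}{W}.$$

**Step 3: The density.** The outputs are $z_1=(g_1+v)/W$ and $z_d=(g_d+\theta_d)/W$ for $d\ge2$. The only scales different from one are $\sigma$ in (3) and the $D$ scales $W$ in block 3. By (2), the ideal density on $Q_n$ is
$$|I_n|\prod_{d=1}^D\frac{W^{-1}\varphi(z_d)}{\pi(g_d)}=|I_n|\,e^{O(D2^{-H})}.$$
For $C_0$ large, its logarithm is within $\varepsilon/4$ of $\log|I_n|$.

**Step 4: Realization by networks.** The conditioners read $x_1$ on the grid $2^{-\kappa'}\mathbb Z$ and $y_1$ on the grid $2^{-\kappa}\mathbb Z$. They read the other $w_d$ and $y_d$ on the grid $\mathbb Z$.

Choose $B_0=\mathrm{poly}(D,b,\kappa,\log(1/\varepsilon))$, with $B_0\ge D+b+\kappa+\kappa'+H$, large enough for the following. All ideal coordinates and shifts have absolute value at most $2^{B_0}-1$, and all ideal log-scales have absolute value at most $B_0-1$.

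Let $\gamma>0$, to be fixed below. Implement the readings with margin $\gamma$, and implement the integer operations as in §A.1. One copy of the encoder and one of the decoder suffice, and the resulting networks are causal.

All parameters are then exact except $\mu$ and $\log\sigma$ in (3). Compute those to within $\gamma2^{-CB_0}$, with $C$ a large absolute constant, so that $y_1$ changes by at most $\gamma$. This takes size $\mathrm{poly}(B_0,\log(1/\gamma))$. Finally, clip all shifts to $[-2^{B_0},2^{B_0}]$ and all log-scales to $[-B_0,B_0]$.

Because of the clipping, each block multiplies $1+\|\cdot\|$ by at most $2^{O(B_0)}$. For every $x$ and every $\gamma$, it follows that
$$-2^{O(B_0)}(1+\|x\|)^2\le\log q(x)\le3DB_0 .$$
This gives (1).

Call $x\in Q_n$ *good* if every ideal quantity that is read lies at distance at least $2\gamma$ from its grid. At a good point all readings are correct. Hence
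$$\log q(x)\ge\log|I_n|-\varepsilon/4-O(H\gamma).$$

For $x$ uniform in $Q_n$, the $\theta_d$ are uniform, and $v$ is uniform in $I_n$, which is a union of grid intervals. The points that are not good therefore have measure at most
$$4\gamma\,(D+2^{\kappa}+2^{\kappa'}).$$
On these points, $\log q\ge-2^{O(B_0)}$. Take $\gamma=\varepsilon2^{-C'B_0}$ for a large absolute constant $C'$. Since $\log|I_n|\le0$, integration over $Q_n$ gives the claimed bound.

Block 1 does not involve the code. □

### A.3 Proof of Proposition 3

**Step 1: Arithmetic coding.** Starting from $[0,1)$, split the current interval according to the conditional probability of the next bit. A sequential model thereby assigns to each string a half-open interval whose length is the probability of the string. These intervals partition $[0,1)$. Their endpoints are rationals with $\mathrm{poly}(M,\kappa)$ bits, and every nonempty interval has length at least $2^{-M\kappa}$.

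One copy of the model's network, with $\mathrm{poly}(M,\kappa)$ additional size, computes the interval of a given string. One copy also suffices to find the string, and its interval, from a given point with polynomially many bits. For this, decide the bits one at a time and wire each decided bit into the corresponding input. Causality ensures that the resulting graph is acyclic.

**Step 2: A code on a finer grid.** Divide each $Q_n$ into $2^A$ equal subcubes, where $A=Da$ and $a$ is chosen below. Label them by $\rho\in\{0,\dots,2^A-1\}$, by concatenating the additional bits of the coordinates.

Let $u(n,\rho)$ be the string whose interval under $r(\cdot\mid n)$ contains $\rho2^{-A}$. The labels that give a fixed $u$ are consecutive. Their number $k(n,u)$ satisfies
$$|k(n,u)-2^Ar(u\mid n)|\le1,$$
and it is zero when $r(u\mid n)=0$.

Split the interval of $(n,u)$ under $f$ into $k(n,u)$ equal parts, and assign the parts to these labels in order. Shrink each part inward to the grid $2^{-(M\kappa+2A+1)}\mathbb Z$. We obtain disjoint intervals with
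$$|I_{n,\rho}|\ge(1-2^{-A})\,\frac{f(n,u)}{k(n,u)},\qquad u=u(n,\rho).$$

The encoder finds $u$ using $r$, and then computes the interval of $(n,u)$ using $f$. The decoder finds $(n,u)$ using $f$, and then computes the interval of $u$ using $r$. From this interval it obtains $k(n,u)$ and the first label, and hence $\rho$. The total size is $2S+\mathrm{poly}(M,\kappa,A)$.

**Step 3: The likelihood.** Apply Proposition 2 with accuracy $\varepsilon/2$ on the finer grid, and rescale by $2^a$. Write $\hat r=k2^{-A}$. Then
$$\int_{Q_n}\log q\ge\sum_u\hat r(u\mid n)\log\frac{f(n,u)}{\hat r(u\mid n)}+\log(1-2^{-A})-\varepsilon/2 .$$
On the support of $r$ we have $|\hat r/r-1|\le2^{M\kappa-A}$ and $|\log(f/r)|\le M\kappa$. Replacing $\hat r$ by $r$ therefore costs $O(M\kappa\,2^{M\kappa-A})$.

A choice $a=O(M\kappa+\log(1/\varepsilon))$ makes the total error at most $\varepsilon$. The rescaling preserves (1) after enlarging $B$. □

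### A.4 Proof of Proposition 1

Let $K$ be the larger of $4\lceil N+T+\Lambda+\log_2(1/\varepsilon)\rceil$ and a sufficiently large absolute integer. Put
$$H=K^4,\qquad R=2^{K^4},\qquad\Delta=2^{-K^8},\qquad\eta=\Delta^2 .$$
Call an error *negligible* if it is at most $\mathrm{poly}(K)2^{-K}$. Since $\varepsilon\ge2^{-K/4}$, a fixed number of negligible errors sum to at most $\varepsilon$.

**Step 1: Scalar updates.** Write $F$ as $TN\le K^2$ successive updates
$$y_d\leftarrow\alpha y_d+\beta,$$
where $\alpha>0$ and $\beta$ depend on the current values of the other coordinates. For a block, use decreasing order and $(\alpha,\beta)=(1/\sigma_d,-\mu_d/\sigma_d)$. For an inverse block, use increasing order and $(\alpha,\beta)=(\sigma_d,\mu_d)$. Then $J_F$ is the product of the $\alpha$'s.

By regularity, an update multiplies $1+\|y\|$ by at most $2^{O(K)}$. This remains true if its result is perturbed by at most $1$. We record three consequences.

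1. For all $x$ and $\xi$,
$$|\ell(x,\xi)|\le2^{O(K^3)}(1+\|x\|+\|\xi\|)^2. \tag{4}$$
2. Exact and perturbed trajectories that start in $\Omega=\{\|x\|\le2^{K+1},\ \|\xi\|\le H\}$ stay in $(-R/2,R/2)^N$.
3. On $[-R,R]^N$, each update and each $\log\alpha$ is $2^{O(K^4)}$-Lipschitz. Hence $\ell$ is $2^{K^7}$-Lipschitz on $\Omega$. Perturbing every update by at most $2\Delta$ changes $\log\varphi(z)+\sum\log\alpha$ by at most $2^{K^7}\Delta$, where $z$ is the final state.

**Step 2: Digitizing the conditioners.** All variables below lie in $\eta\mathbb Z$. The data coordinates range over $[-2^{K+1},2^{K+1})$, and the other variables range over $[-R,R)$. Each is stored in a fixed number of bits.

On such inputs, each output of a network of $F$ takes at most $X=2^{\mathrm{poly}(K)}$ values. There is an offset in $[0,\eta^2]$ that places all these values at distance at least $\eta^2/(4X)$ from $\eta^2\mathbb Z$. Indeed, the excluded offsets have measure at most $\eta^2/2$.

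We can therefore read every output to within $2\eta^2$, with no exceptional inputs. Arithmetic then gives rational numbers $\hat\alpha>0$ and $\hat\beta$ within $\eta$ of $\alpha$ and $\beta$. They are fixed functions of the coordinates not being updated.

**Step 3: Two sequential models.** Let $\pi=\pi_{H,1/\eta}$, regarded as a law on $\eta\mathbb Z\cap[-H,H)$.

The inference model $r$ starts from a lattice point $x$ and draws the $m$ coordinates of $\hat\xi$ independently from $\pi$. It then runs the updates. At each one, it draws the new value $y_d'$ uniformly among the lattice points satisfying
$$|y_d'-\hat\alpha y_d-\hat\beta|\le\Delta. \tag{5}$$
This differs from the exact update by at most $\Delta+\eta(R+1)\le2\Delta$, so Step 1 applies. The latent string $u$ records $\hat\xi$ and all the new values.

The generative model $f$ draws the $N$ final values independently from
$$\nu=(1-2^{-K})\,\pi+2^{-K}\,\mathrm{Unif}\big(\eta\mathbb Z\cap[-R,R)\big).$$
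It then undoes the updates in reverse order. At each one, it draws the old value $y_d$ uniformly among the lattice points in its allowed range that satisfy (5).

In either model, if no admissible value exists, we use a fixed default. This never happens along a path in the support of $r$.

The two models involve the same variables. The conditional probability of each bit is a ratio of counts or of dyadic masses. It has $\mathrm{poly}(K)$ bits and is computable in polynomial time from the digitized conditioners and the earlier bits.

Each network of $F$ is needed only once in each model. Its inputs are the values before its map in the case of a block, and the values after its map in the case of an inverse block. In either direction of traversal, these values are already known or are produced in the network's causal order. Hence $f$ and $r$ are sequential models of total size $2S+\mathrm{poly}(K)$.

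**Step 4: Their evidence lower bound.** Fix a path in the support of $r$. In (5), the inference model has at least $2\Delta/\eta-1$ choices. The generative model has at most $2\Delta/(\hat\alpha\eta)+1$ choices, and the actual old value is among them. So this update contributes to $f/r$ a factor of at least
$$\hat\alpha\,\frac{2\Delta-\eta}{2\Delta+\hat\alpha\eta}.$$

Next, every lattice point $t\in[-R,R)$ satisfies
$$\nu(t)\ge(1-O(2^{-K}))\,\eta\,\varphi(t).$$
On the support of $\pi$, this follows from (2). Elsewhere it follows from $2^{-K}/(2R)\ge\varphi(H)$. Also by (2), $\pi(t)\le(1+O(2^{-H}))\,\eta\,\varphi(t)$.

Multiply these bounds and use Step 1. There are $N$ factors $\eta$ from $\nu$ and $m$ from $\pi$, so
$$\log\frac{f(x,u)}{r(u\mid x)}\ge\ell(x,\hat\xi)+D\log\eta-\text{negligible}. \tag{6}$$

Define $\hat{\mathcal L}(x)=\mathbb E\,\ell(x,\hat\xi)$ for real $x$ with $\|x\|\le2^{K+1}$. This function is $2^{K^7}$-Lipschitz and is bounded by $2^{O(K^3)}$.

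Compare $\hat\xi$ with a Gaussian vector rounded down to the lattice. Using (2), (4) and the Gaussian tail bound, we get
$$|\hat{\mathcal L}(x)-\mathcal L(x)|\le2^{K^7}\eta+2^{O(K^3)}\big(2^{-H}+e^{-H^2/4}\big),$$
which is negligible.

Apply Proposition 3 with accuracy $2^{-K}$, and rescale unit cells to cells of side $\eta$. We obtain a three-block flow $q_0$ of size $4S+\mathrm{poly}(K)$ that satisfies (1) with $B=\mathrm{poly}(K)$. The rescaling cancels the term $D\log\eta$ in (6). Thus, on each lattice cell in $[-2^{K+1},2^{K+1})^D$, the average of $\log q_0$ is at least the value of $\hat{\mathcal L}$ at the cell's lower corner, minus a negligible error.

**Step 5: From cells to an arbitrary data law.** Let $\tau$ be uniform in $[0,\Delta]^D$, and fix $x$ with $\|x\|\le2^K$. The lattice cells that meet $x+[0,\Delta]^D$ have total volume at most $\Delta^D(1+2\Delta)^D$. Their corners are within $2\Delta$ of $x$. Since $B-\log q_0\ge0$, it follows that
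$$\mathbb E_\tau\big[B-\log q_0(x+\tau)\big]\le(1+2\Delta)^D\big(B-\hat{\mathcal L}(x)+\text{negligible}\big).$$
The quantity $D\Delta\,(B+|\hat{\mathcal L}(x)|+1)$ is negligible. Therefore
$$\mathbb E_\tau\log q_0(x+\tau)\ge\mathcal L(x)-\text{negligible}\qquad(\|x\|\le2^K).$$

For $\|x\|>2^K$, (1) and (4) give
$$\log q_0(x+\tau)-\mathcal L(x)\ge-2^{\mathrm{poly}(K)}(1+\|x\|)^2 .$$
On this set, $t=e^{-\Lambda}\|x\|$ is at least $2^{K/2}$, and $(1+\|x\|)^2\le e^{t/2}$. Since $\mathbb E_Pe^t\le2$, the contribution of the set is at most $2^{\mathrm{poly}(K)}\exp(-2^{K/2-1})$ in magnitude. This too is negligible.

By Fubini's theorem,
$$\mathbb E_\tau\mathbb E_P\log q_0(x+\tau)\ge\mathbb E_P\,\mathcal L-\varepsilon .$$
Some fixed $\tau$ attains this bound. The density $q(x)=q_0(x+\tau)$ is the required three-block flow. □

### A.5 Proof of Proposition 4

For probability densities $s,s'$, define
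$$\mathcal E(s,s')=\int(s-\lambda s')_++\int(s'-\lambda s)_+ .$$
This quantity is Lipschitz in total variation, is invariant under a common invertible map, and does not increase under marginalization. By hypothesis, $\mathcal E(p_0,p_1)=0$.

**Step 1: Scalar Gaussians.** For a sequence of pairs of scalar Gaussians, $\mathcal E\to0$ implies $\mathrm{TV}\to0$.

To see this, normalize the first member of each pair to $\mathcal N(0,1)$. If the mean or log-variance of the second is unbounded along a subsequence, the pair becomes asymptotically singular, and $\mathcal E$ cannot tend to zero. Otherwise, every limit pair has $\mathcal E=0$. Its likelihood ratio is then bounded above and away from zero, which forces the two Gaussians to coincide.

**Step 2: Induction over coordinates.** Suppose the proposition fails along a sequence of pairs $(q_0,q_1)$. Push each pair forward through its shared blocks. The resulting laws $G_0,G_1$ have Gaussian conditionals in a common ordering, and they satisfy
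$$\mathcal E(G_0,G_1)\to0,\qquad\mathrm{TV}(G_0,G_1)\to\mathrm{TV}(p_0,p_1)>0 .$$

Assume that their marginals on the first $d-1$ coordinates have total variation distance tending to zero. This is vacuous for $d=1$. Replace that marginal of $G_1$ by the marginal of $G_0$, keeping the $d$th conditional. The law of the first $d$ coordinates changes by $o(1)$ in total variation.

It follows that the $G_0$-average of $\mathcal E$ between the two $d$th conditionals tends to zero. By Step 1, the total variation distance between these conditionals tends to zero in probability, and hence in mean. So the marginals on the first $d$ coordinates also have distance tending to zero.

At $d=D$ this gives $\mathrm{TV}(G_0,G_1)\to0$, a contradiction. □
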